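# Reweighted EMA Lookahead: Near-Optimal Acceleration for Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead wrappers such as EMA-Nesterov average the updates of a base optimizer, so that oscillations cancel and a trend remains. The acceleration guarantees for EMA-Nesterov concern smooth convex objectives, on which gradient descent need not oscillate at all. We determine how much acceleration is available when both smoothness and convexity are dropped. For a $G$-Lipschitz function on $\mathbb R^d$ with initial gap $\Delta$, the number of exact gradients that a randomized algorithm needs to find a $(\delta,\epsilon)$-stationary point is
$$\widetilde\Theta\Big(\frac{\Delta G}{\delta\epsilon^{2}}\,\min\Big\{\sqrt d,\ \frac G\epsilon\Big\}\Big),$$
provided that $\Delta/(\delta\epsilon)$ exceeds a constant and $d$ and $G/\epsilon$ are at least polylogarithmic in it. The new upper bound is attained by a single-loop lookahead method that gives each base update a random scalar weight before it enters the moving average. It improves the best known low-dimensional bound, due to a cutting-plane method, by a factor $\sqrt d$. The lower bound holds for every randomized algorithm, and hence for every gradient-based wrapper around every gradient-based optimizer.

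## 1 Introduction

Yau et al. (2026) proposed EMA-Nesterov, which evaluates a base optimizer at a point displaced along an exponential moving average (EMA) of past updates. Their explanation for its success in language model training is that the base optimizer bounces between the walls of a valley, and the EMA filters out the bouncing. Their theorems treat gradient descent on smooth convex functions, and the bounds become weaker as the averaging window grows. This leaves their motivating question open: *on a nonconvex landscape where the base optimizer keeps oscillating, how quickly can lookahead cancel the oscillation, and how much acceleration results?*

We study this question for Lipschitz objectives, whose valleys can be curved and arbitrarily sharp. The standard goal for this class is a $(\delta,\epsilon)$-stationary point (Goldstein, 1977; Zhang et al., 2020), meaning that some average of gradients taken within distance $\delta$ has norm at most $\epsilon$. In the language of trajectories, no trend is left after averaging.

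Write $K=\Delta/(\delta\epsilon)$. Dimension-free methods need about $KG^2/\epsilon^2$ queries (Zhang et al., 2020; Davis et al., 2022; Cutkosky et al., 2023). Davis et al. (2022) asked whether one can do better in low dimension, and obtained $\widetilde O(KdG/\epsilon)$ using function values and centers of gravity. Kornowski (2026a) proved a lower bound of order $KG^2/\epsilon^2$ for zero-respecting algorithms in sufficiently high dimension. Deterministic algorithms need exponentially many queries in $d$ (Kornowski, 2026b), so randomization is necessary. Table 1 compares these results with ours.

| Work | Algorithms | Queries |
|---|---|---|
| Zhang et al. (2020); Davis et al. (2022) | values and gradients | $\widetilde O(KG^2/\epsilon^2)$ |
| Cutkosky et al. (2023) | gradients | $O(KG^2/\epsilon^2)$ |
| Davis et al. (2022), cutting planes | values and gradients | $\widetilde O(Kd\,G/\epsilon)$ |
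| **Theorem 1** | gradients | $\widetilde O(K\sqrt d\,G/\epsilon)$ |
| Kornowski (2026a) | zero-respecting, high dimension | $\Omega(KG^2/\epsilon^2)$ |
| **Theorem 2(a)** | all randomized, gradients | $\widetilde\Omega(K\min\{\sqrt d\,G/\epsilon,\ G^2/\epsilon^2\})$ |
| **Theorem 2(b)** | all randomized, values and gradients | $\widetilde\Omega(K\min\{d,\ G^2/\epsilon^2\})$ |

*Table 1: Cost of finding a $(\delta,\epsilon)$-stationary point of a Lipschitz function, for $K\ge1$.*

**Our Contributions.**

- We give a lookahead method whose EMA cancels oscillations at rate $\widetilde O(\sqrt d/N)$ in the window length $N$, on every Lipschitz function. The usual rate is $1/\sqrt N$. The method stores two vectors and uses no function values.
- We prove a matching lower bound for all randomized algorithms that use gradients. This determines the gradient complexity of nonsmooth nonconvex optimization jointly in $d,\Delta,G,\delta,\epsilon$, up to logarithms.
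- The same construction shows that $\widetilde\Omega(\Delta G^2/(\delta\epsilon^3))$ queries are necessary even with function values, already in dimension $G^2/\epsilon^2$ and with no zero-respecting restriction.

## 2 Understanding Lookahead without Smoothness

We consider the following problem class. Norms are Euclidean and $\partial f$ is the Clarke subdifferential.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$. The oracle is a fixed Borel map $g$ with $g(x)\in\partial f(x)$, and $g(x)=\nabla f(x)$ wherever $f$ is differentiable.

A point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$ contains a vector of norm at most $\epsilon$. We assume $0<\epsilon\le G$. As in the analysis of Yau et al., the base optimizer in our upper bound is $\mathcal A(y)=y-\alpha g(y)$.

EMA-Nesterov sets $x^{t+1}=\mathcal A(y^t)$ at the lookahead position $y^t=x^t+\beta m^t$, and $m^{t+1}=\gamma_0m^t+(1-\gamma_0)(x^{t+1}-x^t)$. Put $b^t=\mathcal A(y^t)-y^t$ and $\gamma=\gamma_0+(1-\gamma_0)\beta$. Eliminating $x^t$ gives
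$$m^{t+1}=\gamma m^t+(1-\gamma_0)b^t,\qquad y^{t+1}=y^t+b^t+\beta m^{t+1}.\tag{1}$$
So the direction obeys $m^{t+1}=\gamma m^t-\eta g^t$, where $g^t=g(y^t)$ and $\eta=(1-\gamma_0)\alpha$. With $N=1/(1-\gamma)$, the vector $-m^t/(\eta N)$ is essentially an average of the last $N$ gradients. A short lookahead direction therefore certifies stationarity.

The obstacle to keeping it short is the last term of
$$\|m^{t+1}\|^2=\gamma^2\|m^t\|^2-2\gamma\eta\langle g^t,m^t\rangle+\eta^2\|g^t\|^2.\tag{2}$$
Zhang and Cutkosky (2024) move along the momentum by an exponentially distributed step. The middle terms of (2) then telescope in expectation. The last terms accumulate over the window and contribute $\eta^2G^2N$ to $\mathbb E\|m^t\|^2$. This bounds the averaged gradient by $G/\sqrt N$, as if the oscillation were independent noise, and calls for $N\approx G^2/\epsilon^2$.

Unlike noise, the oscillation is a function of a position in $\mathbb R^d$. We use this to replace $\eta^2G^2N$ by $O(\eta^2G^2d\log N)$.

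## 3 Reweighted Lookahead

### 3.1 Reweighting the Moving Average

We make three changes to (1). The base update acts only through the EMA, the lookahead step size is random, and each update receives a positive weight $u_t$. An update that opposes the current direction tends to receive a larger weight.

For an integer window $N\ge3$, set
$$\gamma=1-\frac1N,\qquad \eta=\frac\alpha N,\qquad \Lambda=4\log N,\qquad \theta=\frac1{200\Lambda},\qquad \tau=\frac{\eta G^2}{\theta},$$
and define the clipping function
$$c(s)=\int_0^s\big(1-e^{\Lambda(|z|-1/2)}\big)_+\,dz.$$
It is odd, nondecreasing, $1$-Lipschitz, concave on $[0,\infty)$, and satisfies $|c|\le1/2$.

> **Algorithm 1: Reweighted EMA Lookahead**
>
> **Input:** base optimizer $\mathcal A$ with learning rate $\alpha$, window $N$, iterations $T\ge2N$.
>
> **Initialization:** draw $y^0,m^0$ independently from $\mathcal N(0,\eta\tau I)$.
>
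> **For** $t=0,\dots,T-1$:
>
> 1. Compute $b^t=\mathcal A(y^t)-y^t$ and $g^t=-b^t/\alpha$. Draw independent $\xi_t,\beta_t\sim\mathrm{Exp}(1)$.
> 2. With $s_t(w)=\langle g^t,\gamma m^t-\eta wg^t\rangle/\tau$, let $u_t$ solve $\int_0^{u_t}\big(1-c(s_t(w))\big)dw=\xi_t$.
> 3. Set $m^{t+1}=\gamma m^t+(1-\gamma)u_tb^t$.
> 4. Set $y^{t+1}=y^t+\beta_tm^{t+1}$.
>
> **Output:** $y^t$ for a uniformly random $t\in\{0,\dots,T-N-1\}$.

Since $|c|\le1/2$, the weight is well defined and $\frac23\xi_t\le u_t\le2\xi_t$.

The exponential step is that of Zhang and Cutkosky (2024). Stopping a linear motion at a rate governed by the inner product of gradient and velocity is an idea from rejection-free sampling (Peters and de With, 2012; Bouchard-Côté et al., 2018).

### 3.2 Convergence Analysis

The central estimate bounds the lookahead direction along the whole trajectory.

**Lemma 1.** *Under Assumption 1, Algorithm 1 satisfies*
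$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|m^t\|^2\le6d\eta\tau+\frac{2\eta N}{T}\Big(\Delta+2d\tau\log(20NT)\Big).$$

The first term equals $4800\,\eta^2G^2d\log N$, and the second vanishes as $T$ grows. The proof compares the law of the trajectory with that of a process run backwards, as in the fluctuation relations of statistical physics (Crooks, 1999). It charges the energy injected by the oscillation to the entropy of the $2d$-dimensional state. No mixing argument is needed.

**Theorem 1.** *Under Assumption 1, there are parameters*
$$N=\Theta\Big(\frac G\epsilon\sqrt{d\log\frac{2dG}\epsilon}\Big),\qquad \alpha=\Theta\Big(\frac{\delta}{G\sqrt{d\log N}}\Big),\qquad T=O\Big(\Big(\frac\Delta{\delta\epsilon}+\log N\Big)N\Big)$$
*for which Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.*

Both statements are proved in Appendix A.

### 3.3 Implementation

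The function $s_t$ is affine, with coefficients determined by $\langle g^t,m^t\rangle$ and $\|g^t\|^2$. The weight can be sampled without solving an equation. Start at $w=0$, repeatedly add an exponential variable of mean $1/2$, and stop with probability $(1-c(s_t(w)))/2$. This takes at most four scalar rounds on average. An iteration therefore costs one call to $\mathcal A$ and $O(d)$ expected arithmetic operations.

## 4 The Limit of Lookahead Acceleration

One might hope to do better with a longer memory, another filter, or a base optimizer such as Adam or Muon. In the worst case these can save only logarithmic factors.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose $K=\Delta/(\delta\epsilon)\ge C$ and $\min\{d,G/\epsilon\}\ge\log^CK$. Consider a randomized algorithm that makes at most $T$ queries and, on every instance satisfying Assumption 1, returns a $(\delta,\epsilon)$-stationary point with probability at least $1/2$.*

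*(a) If a query at $x$ returns $g(x)$, then*
$$T\ge\frac{K}{\log^CK\,\log d}\cdot\frac G\epsilon\,\min\Big\{\sqrt d,\frac G\epsilon\Big\}.$$

*(b) If it returns both $f(x)$ and $g(x)$, then*
$$T\ge\frac{K}{\log^CK\,\log d}\cdot\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}.$$

The proof is in Appendix B. Cutkosky et al. (2023) showed that $O((K+1)G^2/\epsilon^2)$ gradient queries suffice in every dimension. Together with Theorems 1 and 2(a), this gives the complexity stated in the abstract.

The hard function is a long valley blocked by gates. Each gate opens only when most signs of a secret vector have been matched. Gradients reveal these signs slowly, because the function depends on them only through order statistics. The gates reuse coordinates, and a hierarchy of scales keeps the Lipschitz constant small however deep the valley becomes. For part (a), a fine random staircase then makes most gradients uninformative.

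Hidden paths and sequentially revealed chains are established tools (Hirsch et al., 1989; Carmon et al., 2020). The staircase achieves with exact gradients what Arjevani et al. (2023) achieve by randomly masking a stochastic oracle.

## 5 Conclusion

A reweighted EMA of base updates accelerates optimization without smoothness or convexity, and its rate is optimal up to logarithms when $d\le G^2/\epsilon^2$. In higher dimension, no method improves the known rate by more than logarithmic factors.

Our constants and logarithmic exponents are large and have not been optimized. We leave open whether the reweighting can be removed, and what the optimal rate is with noisy gradients. With function values and $d<G^2/\epsilon^2$, a gap remains between Theorems 1 and 2(b).

## Appendix A. Convergence Proof

**Notation.** Let $r(s)=s-c(s)$ and
$$a_t=\frac{\langle g^t,m^t\rangle}\tau,\qquad V_t=\frac{\|m^t\|^2}{2\eta\tau},\qquad p_t(b)=\frac{\langle g(y^t+bm^{t+1}),m^{t+1}\rangle}{\tau}.$$
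Then $s_t(w)=\gamma a_t-\theta_tw$ with $\theta_t=\eta\|g^t\|^2/\tau\le\theta$. Also $p_t(0)=s_t(u_t)$ and $p_t(\beta_t)=a_{t+1}$. Expanding $m^{t+1}=\gamma m^t-\eta u_tg^t$ gives
$$V_{t+1}=\gamma^2V_t-\int_0^{u_t}s_t(w)\,dw.\tag{3}$$
We split the integrand as $r(s_t)+c(s_t)$ and treat the two parts separately.

### A.1 The Remainder

**Lemma 2.** *For every $t$, $\ \mathbb E\int_0^{u_t}r(s_t(w))\,dw\ge\mathbb E\,r(\gamma a_t)-1/N$.*

*Proof.* Condition on $(y^t,m^t)$, and put $s=\gamma a_t$ and $S(w)=\mathbb P(u_t>w)$. Then $e^{-3w/2}\le S(w)\le e^{-w/2}$, and $S(w)(1-c(s_t(w)))$ is the density of $u_t$. Hence
$$D:=r(s)-\mathbb E\int_0^{u_t}r(s_t(w))\,dw=\int_0^\infty S(w)\big[r(s)-r(s_t(w))-r(s)c(s_t(w))\big]dw.$$
The derivative $r'(s)=\min\{1,e^{\Lambda(|s|-1/2)}\}$ has a $\Lambda$-Lipschitz logarithm, and $\Lambda\theta\le1/4$. Therefore $r(s)-r(s_t(w))\le\theta we^{w/4}r'(s)$. Since $c$ is $1$-Lipschitz and has the same sign as $r$,
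$$-r(s)c(s_t(w))\le-|r(s)c(s)|+\theta w|r(s)|.$$
Integrating these bounds gives
$$D\le16\theta r'(s)+4\theta|r(s)|-\tfrac23|r(s)c(s)|.$$
We have $r'(s)\le\Lambda|r(s)|+e^{-\Lambda/2}$, with equality for $|s|\le1/2$. Since $20\theta\Lambda=1/10$,
$$D\le\big(\tfrac1{10}-\tfrac23|c(s)|\big)|r(s)|+16\theta e^{-\Lambda/2}.$$
Note that $r(1/4)\le e^{-\Lambda/4}/\Lambda<1/10$, because $\Lambda\ge4$. If $|s|\ge1/4$, then $|c(s)|\ge3/20$ and the first term is nonpositive. Otherwise it is at most $r(1/4)/10$. In both cases $D\le e^{-\Lambda/4}=1/N$. ∎

### A.2 The Clipped Part

**Lemma 3.** *Algorithm 1 satisfies*
$$\sum_{t=0}^{T-1}\mathbb E\Big[c(a_{t+1})-\int_0^{u_t}c(s_t(w))\,dw\Big]\le\frac{3dT}{2N}+2d\log(7NT).$$

*Proof.* We first record crude moment bounds. Put $R=\sqrt{d\eta\tau}$, so that $\eta G=\sqrt{\theta\eta\tau}\le R$. Minkowski's inequality, $\mathbb Eu_t^2\le8$ and $\mathbb E\beta_t^2=2$ give
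$$(\mathbb E\|m^t\|^2)^{1/2}\le4NR,\qquad(\mathbb E\|y^T\|^2)^{1/2}\le7NTR.$$
Let $\nu_0$ and $\nu$ be the centered Gaussian densities on $\mathbb R^{2d}$ with covariances $\eta\tau I$ and $(7NT)^2\eta\tau I$. The moment bounds imply
$$\mathbb E\log\nu_0(y^0,m^0)-\mathbb E\log\nu(y^T,m^T)\le2d\log(7NT).\tag{4}$$

The variables $(y^0,m^0,u_0,\beta_0,\dots,u_{T-1},\beta_{T-1})$ determine the trajectory. Their joint density is
$$P=\nu_0(y^0,m^0)\prod_{t<T}\big(1-c(p_t(0))\big)\exp\Big(-\beta_t-\int_0^{u_t}\big(1-c(s_t(w))\big)dw\Big).$$
On the same space define
$$Q=\gamma^{dT}\nu(y^T,m^T)\prod_{t<T}\big(1-c(p_t(0))\big)\exp\Big(-u_t-\int_0^{\beta_t}\big(1-c(p_t(b))\big)db\Big).$$

We claim that $Q$ integrates to one. For fixed $u$ and $\beta$, the maps
$$(y,m)\mapsto(y,\gamma m-\eta ug(y)),\qquad(y,m)\mapsto(y+\beta m,m)$$
are Borel bijections. By Fubini's theorem they multiply Lebesgue measure by $\gamma^d$ and by $1$, whether or not $g$ is continuous. We may therefore replace the integration variables $(y^0,m^0)$ by $(y^T,m^T)$, which absorbs the factor $\gamma^{dT}$.

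In the new variables, $(y^{t+1},m^{t+1})$ depends only on $(y^T,m^T)$ and on $u_i,\beta_i$ with $i>t$. The $t$-th factor of $Q$ is
$$e^{-u_t}\,\lambda_t(\beta_t)\,e^{-\int_0^{\beta_t}\lambda_t(b)\,db},\qquad\lambda_t(b)=1-c\big(\langle g(y^{t+1}-bm^{t+1}),m^{t+1}\rangle/\tau\big)\in[\tfrac12,\tfrac32].$$
This is a probability density in $(u_t,\beta_t)$. Integrating in the order $t=0,\dots,T-1$, and then over $(y^T,m^T)$, proves the claim.

Jensen's inequality now gives $\mathbb E\log(Q/P)\le0$. By (4), this implies
$$\sum_{t<T}\mathbb E\Big[\int_0^{\beta_t}c(p_t(b))\,db-\int_0^{u_t}c(s_t(w))\,dw\Big]\le dT\log\frac1\gamma+2d\log(7NT).$$
For bounded measurable $\varphi$ and $\beta\sim\mathrm{Exp}(1)$,
$$\mathbb E\int_0^\beta\varphi(b)\,db=\int_0^\infty e^{-b}\varphi(b)\,db=\mathbb E\varphi(\beta).\tag{5}$$
So the first integral has expectation $\mathbb Ec(a_{t+1})$. Finally, $\log(1/\gamma)\le3/(2N)$. ∎

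### A.3 Proof of Lemma 1

The change of variables above shows that $(y^t,m^{t+1})$ has a density. By the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $y^t+bm^{t+1}$ for almost every $b$. Thus $f(y^{t+1})-f(y^t)=\tau\int_0^{\beta_t}p_t(b)\,db$, whose expectation is $\tau\,\mathbb Ea_{t+1}$ by (5). It follows that
$$-\sum_{t=1}^{T-1}\mathbb Ea_t=\frac{\mathbb E[f(y^0)-f(y^{T-1})]}\tau\le\frac{\Delta+G\sqrt{d\eta\tau}}\tau\le\frac\Delta\tau+d.\tag{6}$$

Sum (3) over $t$ and apply Lemmas 2 and 3. We use $1-\gamma^2\ge1/N$, $\mathbb EV_0=d/2$, $V_T\ge0$ and $|c(a_T)|\le1/2$. Also $\mathbb Er(\gamma a_0)=0$, because $r$ is odd and $a_0$ is symmetric. We obtain
$$\frac1N\sum_{t<T}\mathbb EV_t\le\frac{d+1}2+\frac{3dT}{2N}+2d\log(7NT)+\frac TN-\sum_{t=1}^{T-1}\mathbb E\big[c(a_t)+r(\gamma a_t)\big].$$
Concavity gives $|c(a)-c(\gamma a)|\le(1-\gamma)|c(a)|\le1/(2N)$. Hence $c(a)+r(\gamma a)\ge\gamma a-1/(2N)$. With (6),
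$$\frac1N\sum_{t<T}\mathbb EV_t\le\frac{3dT}N+\frac\Delta\tau+2d+2d\log(7NT).$$
Multiply by $2\eta\tau N/T$ and use $7e<20$. ∎

### A.4 Proof of Theorem 1

Let $N\ge3$ be the least integer with $N\ge2\cdot10^5(G/\epsilon)\sqrt{d\log N}$. Put
$$\alpha=\frac{\delta}{9G\sqrt{20d/\theta}},\qquad\mu=\sqrt{20d\eta\tau}=\eta G\sqrt{20d/\theta}.$$
Then $9N\mu=\delta$ and $\mu\le127\eta G\sqrt{d\log N}$. Also
$$d\tau=\frac{\delta G\sqrt{40d\log N}}{9N}=\Theta(\delta\epsilon).$$
Take $T=nN$, where $n$ is the least positive integer with $n\ge\Delta/(d\tau)$ and $n\ge2\log(20nN^2)$. Thus $n=O(K+\log N)$, and the bound in Lemma 1 is at most $\mu^2/2$.

Let $t$ be the output index. Since $T-N\ge T/2$, we have $\mathbb E\|m^{t+i}\|\le\mu$ for $0\le i\le N$. Unrolling the EMA gives
$$\gamma^Nm^t-m^{t+N}=\eta U\bar g,\qquad U=\sum_{i=0}^{N-1}\gamma^{N-1-i}u_{t+i},$$
where $\bar g$ is a convex combination of $g^t,\dots,g^{t+N-1}$. Since $\gamma^{N-1}\ge1/e$ and $u_j\ge\frac23\xi_j$, we have $\mathbb E[1/U]\le3e/(2(N-1))\le7/N$.

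By Markov's inequality, each of the following fails with probability at most $1/9$:
$$\sum_{i<N}\beta_{t+i}\|m^{t+i+1}\|\le9N\mu,\qquad\|m^t\|+\|m^{t+N}\|\le18\mu,\qquad\frac1U\le\frac{63}N.$$
When all three hold, the gradients forming $\bar g$ were taken within distance $\delta$ of $y^t$, and $\|\bar g\|\le1134\mu/(\eta N)\le\epsilon$. ∎

## Appendix B. Lower Bound Proof

**Notation.** Symbols introduced here are local to this appendix. We write $F'(y;v)$ for the one-sided directional derivative. Suppose $F'(y;v)<-\epsilon_1\|v\|$ uniformly on the open ball of radius $2\delta_1$ about $x$. Then every convex combination of Clarke subgradients within distance $\delta_1$ has inner product below $-\epsilon_1\|v\|$ with $v$. So $x$ is not $(\delta_1,\epsilon_1)$-stationary.

### B.1 The Hard Function

Fix an integer $J\ge1$. Put $M=16J$, $\ell_j=M^j$ and $Z=\ell_{J+1}$. Let $k\ge M^2$ be a multiple of $8$.

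**Gates.** Start with a root of level $J+1$ at position $Z$. A node of level $j+1\ge2$ at position $z'$ has $M-8$ children of level $j$, at positions $z'-i\ell_j$ for $1\le i\le M-8$. The nodes other than the root are called *gates*.

By induction, the subtree of a level-$j$ node at $z'$ lies in
$$(z'-\ell_j+7\ell_{j-1},\ z'].\tag{7}$$
Number the gates $1,\dots,R$ by increasing position $z_a$. By (7), the positions are positive and this numbering is the post-order of the tree. The last gate has level $J$ and position $Z-\ell_J$. Moreover,
$$M^J/2\le(M-8)^J\le R\le M^J.$$

**Variables and keys.** A point $x\in\mathbb R^{1+13Jk}$ consists of a *clock* $z\in\mathbb R$ and $13$ *registers* in $\mathbb R^k$ for each level. We write $\rho$ for the content of a register multiplied by $\sqrt k$. The level-$j$ gate at position $i\ell_j$ uses register $i\bmod13$ of level $j$.

Gate $a$ has an independent uniform *key* $\sigma^a\in\{\pm1\}^k$. Among the $k$ numbers $\sigma^a_l\rho_l$ in its register, let $p_a$ be the $(k/8)$-th smallest and $q_a$ the $(k/4)$-th smallest. Both are $\sqrt k$-Lipschitz in $x$, and $p_a\le q_a$. The gate is *closed* at $x$ if $q_a\le0$.

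**Guides and locks.** Let $\bar z=\min\{z,Z\}$. For a gate $a$ of level $j$, put $s=\bar z-z_a$ and $\ell=\ell_j$. Its *guide* and *lock* are
$$D_a=\Big[\min\{Ms-\ell,\ 2\ell,\ 11\ell-s\}-\max\{p_a,-\ell\}\Big]_+,$$
$$L_a=\Big[\min\big\{Ms-4\ell,\ \ \min\{\ell,7\ell-s\}-\max\{q_a,-\ell\}\big\}\Big]_+.$$
The gate is *alive* if $0<s<12\ell_j$. It *guards* $\bar z$ if $5\ell_{j-1}\le s\le6\ell_j$. The formulas give three properties.

- **(P1)** Both terms vanish unless the gate is alive. They are $M$-Lipschitz in $z$ and nonincreasing in $p_a,q_a$. Also $D_a\le3\ell_j$.
- **(P2)** If $L_a>0$, then $4\ell_{j-1}<s<8\ell_j$ and $q_a<\ell_j$. If $3\ell_{j-1}\le s\le9\ell_j$ and $p_a<2\ell_j$, then $D_a>0$.
- **(P3)** A closed gate has $L_a=(Ms-4\ell_j)_+$ for $s\le5\ell_{j-1}$, and $L_a\ge\ell_j$ wherever it guards.

Let $\mathsf D_j$ and $\mathsf L_j$ be the sums of the guides and of the locks of level $j$, and set $\mathsf D_{J+1}=0$. At most $12$ gates of a level are alive at once. So these sums are $12M$-Lipschitz in $z$, and $\mathsf D_j\le36\ell_j$.

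**Assembly.** For $1\le j\le J$, let $B_j$ be the continuous $\ell_{j+1}$-periodic function of $\bar z$ that decreases linearly on $[7\ell_j,8\ell_j]$, has slope $2M^2$ on the rest of the period, and has minimum $M^2\ell_{j+1}$. Then $B_j\le3M^2\ell_{j+1}$ and $|B_j'|\le2M^3$.

In units of $\ell_j$, level-$j$ gates sit at $8,\dots,M-1$ modulo $M$. By (P2), $B_j$ therefore has slope $2M^2$ wherever $\mathsf L_j>0$.

Put $B_0=\mathsf D_1$ and define
$$E_j=B_j+\sum_{i=j+1}^J\big(\mathsf D_{i+1}+3M^3\mathsf L_i\big),\qquad H=\min_{0\le j\le J}E_j+M^2|z-Z|,$$
$$h=\sum_{\text{registers}}\frac{\|\rho\|_1}k,\qquad F=3M^3H+h.$$
Here $E_0$ is the valley floor, and it contains every guide. The other $E_j$ are ceilings that hide the floor behind a closed gate. Precisely, for $j\ge1$:

- **(P4)** If $\mathsf L_j=0$, then $E_{j-1}<E_j$. Indeed, $B_{j-1}+\mathsf D_{j+1}\le(3M+36)\ell_{j+1}<B_j$.
- **(P5)** If $\mathsf L_j\ge\ell_j$, then $E_i\ge E_j$ for all $i<j$. Indeed, $3M^3\ell_j\ge B_j$.

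For $z\le0$ the minimum in $H$ is zero, so $F$ is piecewise affine with finitely many pieces. Adding the Lipschitz constants above shows that $H$ is $3M^5$-Lipschitz in $z$ and $3M^4\sqrt k$-Lipschitz in the registers. The function $h$ is $\sqrt M$-Lipschitz. Consequently
$$F\ge0,\qquad F(0)=3M^{J+6},\qquad\operatorname{Lip}(F)\le M^{10}\sqrt k.\tag{8}$$

### B.2 Stationary Points Require the Last Key

Set $\delta_0=M^{-6}$ and $\epsilon_0=M^{-11}$.

**Lemma 4.** *Suppose gate $R$ is closed at $x$, and let $U$ be the open ball of radius $2\delta_0$ about $x$. There is a unit vector $v$ with $F'(y;v)\le-\epsilon_0$ for all $y\in U$.*

*Proof.* **Case 1: all locks vanish on $U$.** Gate $R$ guards $[Z-1,Z]$, so (P3) forces $z(x)<Z-1$. By (P4), $H=\sum_j\mathsf D_j+M^2(Z-z)$ on $U$. Advancing the clock decreases $H$ at rate at least $M^2-12JM\ge1$ and leaves $h$ unchanged.

**Case 2: some lock $L_b$ is positive somewhere on $U$.** Put $S=2M^2$ and $A=M^{10}$. For any two points of $U$, the number of coordinates of a register in which their values of $\rho$ differ by at least $1$ is at most
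$$16\delta_0^2k\le\frac k{2A}\le\frac k{16}.\tag{9}$$
Let $j$ be the level of $b$. At a point where $L_b>0$, at least $k/4$ of the numbers $\sigma^b_l\rho_l$ are below $\ell_j$. By (9), $p_b<\ell_j+1$ throughout $U$. So (P2) gives $D_b>0$ throughout $U$.

Call a gate *relevant* if it is alive somewhere on $U$. Each register has at most one relevant gate. Let $\sigma$ be its key, or any sign vector if there is none. *Mark* coordinate $l$ if $\sigma_l\rho_l(x)\le-1$.

Define a direction $v$ as follows. The clock moves at rate $-1$. Each $\sigma_l\rho_l$ increases at rate $S+A$ if $l$ is marked, and at rate $S$ otherwise. Then
$$\|v\|\le1+\sqrt M(S+A)\le M^{11},$$
so it suffices to prove $F'(y;v)\le-1$ on $U$.

Along $v$, the order statistics of all relevant gates increase at rate at least $S$. By (9), at most $k/(2A)$ marked coordinates of a register have $\sigma_l\rho_l(y)\ge0$. Therefore
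$$h'(y;v)\le13J(S+1)-\frac{A\,n(y)}k\le3M^3-1-\frac{A\,n(y)}k,\tag{10}$$
where $n(y)$ counts the marked coordinates, over all registers, with $\sigma_l\rho_l(y)<0$.

Suppose first that a relevant gate $a$, of level $i$, has $p_a(y)\le-\ell_i$. Then $n(y)\ge k/16$ by (9). Monotonicity in the order statistics gives $H'(y;v)\le3M^5$. Hence
$$F'(y;v)\le9M^8+3M^3-1-M^{10}/16\le-1.$$

Now suppose there is no such gate. By (10), it suffices to show $H'(y;v)\le-1$. If $z(y)>Z$, then $\bar z$ is locally constant and monotonicity gives $H'(y;v)\le-M^2$.

If $z(y)\le Z$, no order statistic of a relevant gate is truncated at $y$. Thus all guides and locks have nonpositive derivative along $v$, and $D_b'(y;v)\le M-S$. Choose $E_i$ attaining the minimum at $y$.

- If $i=0$, it contains $D_b$. Hence $H'(y;v)\le M-S+M^2\le-1$.
- If $i\ge1$, then $\mathsf L_i(y)>0$ by (P4), so $B_i$ has slope $2M^2$. Hence $H'(y;v)\le-2M^2+M^2\le-1$. ∎

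### B.3 Keys Must Be Learned in Order

Let $F^{(a)}$ be the function obtained from $F$ by replacing $p_b$ and $q_b$ with $0$ for all $b>a$. It depends only on the first $a$ keys.

**Lemma 5.** *If all gates $b\ge a$ are closed at $x$, then $F(x)=F^{(a)}(x)$.*

*Proof.* Let $j^*$ be the highest level of a gate $b\ge a$ that guards $\bar z$, with $j^*=0$ if there is none. By (P3) and (P5), in both functions the minimum can be restricted to the $E_i$ with $i\ge j^*$. When $j^*\ge1$, these contain only locks of level above $j^*$ and guides of level above $j^*+1$.

Consider a gate $b>a$ of level $j$ that is alive, and put $s=\bar z-z_b$.

Suppose $s<5\ell_{j-1}$. We claim that gate $b-1$ guards $\bar z$. If $j\ge2$, it is the last child of $b$, and $\bar z-z_{b-1}\in(\ell_{j-1},6\ell_{j-1})$. If $j=1$, it is the preceding sibling of $b$ or of an ancestor of $b$. Writing $i$ for its level, (7) gives $\bar z-z_{b-1}\in(7\ell_{i-1},\ell_i+5)$. The claim follows in both cases, so $j^*\ge\max\{1,j-1\}$. Thus $D_b$ does not appear, and $L_b$ is the same in both functions by (P3).

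Suppose $s\ge5\ell_{j-1}$. Let $z'$ be the position of the parent of $b$. Gate $b$ and its later siblings together guard $[z_b+5\ell_{j-1},\,z'+5\ell_j]$. If the parent is the root, this interval contains $\bar z$. Otherwise the parent guards $[z'+5\ell_j,\,z'+6\ell_{j+1}]$, which covers the remaining positions where $b$ is alive. So $j^*\ge j$, and neither $D_b$ nor $L_b$ appears. ∎

We next fix the oracle. Choose a finite hyperplane arrangement such that every $F$ and $F^{(a)}$, for every choice of keys, is affine on each open cell. Include the hyperplanes $\rho_l=0$ and $\rho_l=\pm\rho_{l'}$, $l\ne l'$, of every register. Order the cells, and assign to $x$ the first cell whose closure contains it. Let $g_F(x)$ be the gradient of $F$ on that cell.

This oracle satisfies Assumption 1. The pair $(F(x),g_F(x))$ can be computed from the answer at any point of the assigned cell. So we may assume that all queries lie in open cells.

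**Lemma 6.** *Let $n_0=\lfloor k/(32\log2k)\rfloor$ and $Q=Rn_0$, so that $Q\ge M^Jk/(128\log2k)$. A randomized algorithm making fewer than $Q$ queries to $(F,g_F)$ outputs a point with $q_R>0$ with probability at most $1/100$.*

*Proof.* Fix the algorithm's randomness. Pad the run to $Q-1$ queries and regard the output as a final point. Divide these $Q$ points into $R$ phases of length $n_0$. In an idealized run, answer the queries of phase $a$ using $F^{(a)}$.

Condition on the first $a-1$ keys, which fixes the earlier phases. Near a query point, each of $p_a,q_a$ equals $\pm\rho_l$ for a single index $l$. A query of phase $a$ therefore has at most $(2k)^2$ possible answers. So all points of the phase lie in a set of size at most $(2k)^{2n_0}\le e^{k/16}$ that is determined by the conditioning.

At a fixed point and for $b\ge a$, the event $q_b>0$ requires more than $3k/4$ matching signs. By Hoeffding's inequality it has probability at most $e^{-k/8}$. By a union bound, except with probability
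$$R^2e^{-k/16}\le M^{2J}e^{-MJ}\le M^{-2}<1/100,$$
all gates $b\ge a$ are closed at all points of phase $a$, for every $a$.

The signs of the $q_b$ are constant on open cells. On this event, Lemma 5 therefore shows that $F$ and $F^{(a)}$ agree near each query of phase $a$. The real and idealized runs coincide, and gate $R$ is closed at the output. ∎

### B.4 Hiding Most Gradients

**Lemma 7.** *Let $0<\kappa\le1$ and $n=1+13Jk$. Consider a randomized algorithm on $\mathbb R^{n+1}$ that makes $T\le Q/(10\kappa)$ gradient queries. There is a function $f$, with a valid oracle, such that*
$$\operatorname{Lip}(f)\le3M^{10}\sqrt k/\kappa,\qquad f(0)-\inf f\le4M^{J+6},$$
*and the algorithm finds a $(\delta_0,\epsilon_0/3)$-stationary point of $f$ with probability less than $1/2$.*

*Proof.* We use two small scales $\lambda$ and $\lambda'$, chosen below depending on the algorithm.

For $1\le i\le n$, let $Y_i\subset\mathbb R$ contain one independent uniform point from each interval of the grid $\lambda\mathbb Z$. Put
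$$\zeta(x)=\frac{\epsilon_0}{2\sqrt n}\sum_{i=1}^n\operatorname{dist}(x_i,Y_i).$$
This function is $\epsilon_0/2$-Lipschitz and tends to zero uniformly as $\lambda\to0$.

View each interval of the grid $\lambda'\mathbb Z$ as a circle, and choose in it an independent uniform arc of length $\kappa\lambda'$. Let $\phi$ be continuous with $\phi(0)=0$, slope $1/\kappa$ on the arcs and slope $0$ elsewhere. Then $|\phi(t)-t|\le\lambda'$. Define
$$\psi(x,w)=F(x)+\zeta(x)-\frac{\epsilon_0w}2,\qquad f(x,w)=\frac{\epsilon_0w}2+\phi(\psi(x,w)).$$
For small scales $|f(x,w)-F(x)|\le1$, and the two stated bounds follow from (8).

Suppose $q_R(x)\le0$, and take $v$ from Lemma 4. On the ball of radius $2\delta_0$ about $(x,w)$, the derivative of $\psi$ along $(v,-1)$ is nonpositive. Since $\phi$ is nondecreasing, the derivative of $f$ is at most $-\epsilon_0/2$. As $\|(v,-1)\|=\sqrt2$, the point $(x,w)$ is not $(\delta_0,\epsilon_0/3)$-stationary. Success therefore requires $q_R>0$.

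If $\zeta$ is affine near $x$ and $\phi$ is affine near $\psi(x,w)$, let the oracle return
$$\Big(\frac\chi\kappa\big(g_F(x)+\nabla\zeta(x)\big),\ \ \frac{\epsilon_0}2\Big(1-\frac\chi\kappa\Big)\Big),\qquad\chi=\kappa\,\phi'(\psi(x,w))\in\{0,1\}.\tag{11}$$
Elsewhere use any valid selection. The answers (11) lie in a finite set that does not depend on $\lambda$ or $\lambda'$. For each random seed, the algorithm can therefore query only a finite set $X$ of points while receiving such answers. This set does not depend on the scales either.

Take distinct points $(x,w),(x',w')\in X$. If $x=x'$, their values of $\psi$ differ. If $|x_i-x_i'|>4\lambda$ for some $i$, then $\operatorname{dist}(x_i,Y_i)$ is atomless and independent of the other terms of $\zeta(x)-\zeta(x')$. So the values of $\psi$ differ almost surely. Also $\zeta$ is almost surely affine near each point of $X$.

We can thus choose $\lambda$, and then $\lambda'$, so small that the values $\psi(X)$ lie in distinct intervals of the $\lambda'$-grid with probability at least $0.99$ over the seed, the keys and $\zeta$. Conditionally on any such outcome, $\phi$ is almost surely affine near these values, and the variables $\chi$ at the points of $X$ are independent Bernoulli$(\kappa)$.

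Up to total variation distance $0.01$, the run can now be simulated as follows. Draw $\zeta$, toss a fresh coin $\chi$ at each new query point, and call $g_F$ only when $\chi=1$. The expected number of calls is at most $\kappa T\le Q/10$, so it reaches $Q$ with probability at most $0.1$. By Lemma 6, the overall success probability is at most $0.01+0.1+0.01$. Some fixed choice of the keys, $\zeta$ and $\phi$ then has success probability below $1/2$. ∎

### B.5 Proof of Theorem 2

Let $J$ be the largest integer with $(16J)^{J+24}\le K$. Then $M\le6\log K$, and maximality gives $M^J=\Omega(K/M^{25})$.

Let $k$ be the largest multiple of $8$ with $13Jk+2\le d$ and $M^{22}\sqrt k\le G/\epsilon$. For large enough $C$, the hypotheses give
$$k\ge M^2,\qquad k\ge M^{-45}\min\{d,G^2/\epsilon^2\}.$$
Put $\kappa=M^{22}\sqrt k\,\epsilon/G\le1$. Rescale the function of Lemma 7 to
$$\tilde f(y)=3\delta\epsilon M^{17}\,f\big(y/(\delta M^6)\big),$$
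and add unused coordinates to reach dimension $d$. Its gap is at most $12\delta\epsilon M^{J+23}\le\Delta$. Its Lipschitz constant is at most $9\epsilon M^{21}\sqrt k/\kappa\le G$. Its $(\delta,\epsilon)$-stationary points correspond exactly to the $(\delta_0,\epsilon_0/3)$-stationary points of $f$. Lemma 7 therefore gives
$$T>\frac Q{10\kappa}=\Omega\Big(\frac{K}{M^{47}\log d}\cdot\frac{G\sqrt k}\epsilon\Big),$$
which proves (a).

For (b), apply the same rescaling to $F$ itself. Lemmas 4 and 6 give $T\ge Q=\Omega\big(Kk/(M^{25}\log d)\big)$. ∎
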